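# A short proof of the unbounded obstruction to projection AM–GM

Claude

*Autonomous unpublished manuscript*

*Two coordinate axes and one tilted line*

## Abstract

Why does no constant multiple of the cubed mean of three orthogonal projections always dominate their symmetrized product in Loewner order? Goyal [2] proved that every constant fails, even for rational rank-one projections in dimension three with positive-definite mean. A simpler proof of this full statement is given. It rests on the fact that the projections of one vector onto linearly independent lines can be prescribed freely. Two of the lines are taken to be coordinate axes, so four of the six products vanish, and the three prescribed projections are chosen to have a fixed sum. Each side of the comparison then reduces to one entry of the third projection matrix. No eigenvector or eigenvalue enters the argument. The theorem is Goyal's, and the contribution of this note is the proof.

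## 1 The problem

Let $P_1,P_2,P_3$ be orthogonal projections on $\mathbb R^N$. Throughout, their mean and their symmetrized product are the symmetric matrices

$$A=\frac{P_1+P_2+P_3}{3},\qquad G=\frac16\sum_{\sigma\in S_3}P_{\sigma(1)}P_{\sigma(2)}P_{\sigma(3)}.$$

For symmetric $X$ and $Y$, write $X\preceq Y$ if $x^TXx\le x^TYx$ for every vector $x$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $|\cdot|$ is the Euclidean norm.

Sun, Luo and Ye [1] proposed an arithmetic–geometric mean inequality for projections while studying randomly permuted coordinate descent. For three factors, with no further condition on the projections, it reads

$$G\preceq A^3. \tag{1}$$

Section 2 gives a small counterexample to (1). Section 3, which can be read independently, proves that (1) remains false when its right side is multiplied by any constant.

**Earlier public work.** The main result, Theorem 2 below, is Theorem 2 of Goyal [2]. According to that paper, a refutation of (1) without a multiplier had already been recorded by the Omega Institute [3]. Both use three equiangular lines. The lines used here are different, and the arguments are compared in Section 4.

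## 2 A counterexample with two coordinate axes

**Theorem 1.** *Let $P_1,P_2,P_3$ be the orthogonal projections onto the lines spanned by $e_1$, $e_2$ and $(-1,-1,1)^T$, and let $x=(1,1,5)^T$. Then*

$$x^TA^3x=\frac1{81}<\frac19=x^TGx .$$

*Proof.* The three projections of $x$ are $e_1$, $e_2$ and $(-1,-1,1)^T$, with sum $e_3$. Hence $Ax=e_3/3$ and $x^TA^3x=e_3^TAe_3/9=1/81$. Since $P_1P_2=P_2P_1=0$, we have $G=(P_1P_3P_2+P_2P_3P_1)/6$, so $x^TGx=e_1^TP_3e_2/3=1/9$. □

## 3 Failure of every multiplier

**Theorem 2** (Goyal [2]). *Let $C$ be any real number. Some triple of rank-one orthogonal projections on $\mathbb R^3$, with rational entries and positive-definite mean $A$, satisfies*

$$G\not\preceq C A^3 .$$

*Proof.* Take a positive integer $r$ with $9r^4>C$, and set

$$v_1=(r,0,0)^T,\qquad v_2=(0,r,0)^T,\qquad v_3=(-r,-r,1)^T,\qquad P_i=\frac{v_iv_i^T}{|v_i|^2}.$$

Each $P_i$ is a rational orthogonal projection of rank one. The $v_i$ form a basis, so $y^TAy=\frac13\sum_i|P_iy|^2>0$ for $y\ne0$. For the same reason, the three linear equations $v_i^Tx=|v_i|^2$ have a solution $x$, and it satisfies

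$$P_ix=v_i\qquad(i=1,2,3).$$

Adding these equations gives $Ax=e_3/3$. As $P_1e_3=P_2e_3=0$,

$$x^TA^3x=(Ax)^TA(Ax)=\frac1{27}\,e_3^TP_3e_3=\frac{1}{27\,|v_3|^2}. \tag{2}$$

Since $P_1P_2=P_2P_1=0$, only $P_1P_3P_2$ and its transpose contribute to $G$. Thus

$$x^TGx=\frac13\,v_1^TP_3v_2=\frac{r^4}{3\,|v_3|^2}. \tag{3}$$

The ratio of (3) to the positive number (2) is $9r^4>C$. □

The proof shows where the failure comes from. The form $x^TA^3x$ depends on $x$ only through the *sum* of the vectors $P_ix$, whereas $x^TGx$ pairs the *individual* vectors. When the lines are independent, these vectors can be prescribed at will. Here they grow with $r$ while their sum stays equal to $e_3$.

The next statement is not needed for Theorem 2. It shows that the example cannot be simplified further by making a second pair of lines orthogonal.

**Proposition 3** (At most one commuting pair). *If one of three real orthogonal projections commutes with both of the others, then (1) holds, whatever the ranks and the dimension $N$.*

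*Proof.* Suppose that $P_1$ commutes with $P_2$ and $P_3$, and put $S=P_2+P_3$. Then $G=P_1(S^2-S)/2$ and $A=(P_1+S)/3$. In a common orthonormal eigenbasis of $P_1$ and $S$, the claim reduces to

$$\frac{p\,s(s-1)}{2}\le\Big(\frac{p+s}{3}\Big)^3\qquad(p\in\{0,1\},\ 0\le s\le2).$$

If $p=0$ or $s\le1$, the left side is at most zero. Otherwise apply scalar AM–GM to the positive numbers $s/2$, $s-1$ and $2-s/2$. Their sum is $1+s$, and the last is at least $1$. □

## 4 Related work and scope

The relevant earlier results are the following.

1. Goyal [2] proves Theorem 2 with the permutation-symmetric vectors $(1-r)w+3re_i$, where $w=(1,1,1)^T$. That proof computes their norms, their mutual inner products, their inner products with $w$ and their sum. It evaluates all six products on $w$, finds that $w$ is an eigenvector of both $A$ and $G$, and compares the eigenvalues. Positive definiteness is obtained from the spectrum of $A$.

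   The general plan of testing three nearly coplanar lines on one vector is taken from that paper. The simplification is that linear independence alone supplies the test vector, so neither symmetry nor a common eigenvector has to be arranged. This leaves room to make two lines orthogonal, which reduces $G$ to one product and its transpose. The proof of Theorem 2 expands no polynomial, and it never evaluates $x$ or $|v_3|^2$. Goyal's computation also yields the exact spectrum of the mean, which is not part of the theorem.

2. Using orthogonality to annihilate products of projections is not new. Liu [4] does this systematically with lines whose non-orthogonal pairs form a path, in order to study a different inequality about averages of norms of products. The three lines above have the path pattern $1$–$3$–$2$. Prescribing the inner products of a vector with a basis is the standard dual-basis construction.

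3. The conjecture of Recht and Ré [5] compares spectral norms of averaged products of positive-semidefinite matrices. It holds for three factors, by Zhang [6] and Lai–Lim [7], and fails for five [7]. Lai and Lim remark, without displaying an example, that its Loewner-order analogue fails for three positive-semidefinite matrices.

The scope is the same as in [2]. In the application of [1], the kernels of the projections form a direct-sum decomposition of the space. Three planes in $\mathbb R^3$ cannot do so, and Theorem 2 therefore makes no assertion about that restricted setting or about convergence rates. For the worst-case complexity of randomly permuted coordinate descent on smooth strongly convex functions, see Li and Sun [8].

## 5 Direct verification

The proofs have not been formalized, and the Lean development described in [2] concerns the other family. For an independent check by hand, put $d=2r^2+1$. The objects in the proof of Theorem 2 are

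$$A=\frac1{3d}\begin{pmatrix}3r^2+1&r^2&-r\\ r^2&3r^2+1&-r\\ -r&-r&1\end{pmatrix},\qquad G=\frac{r^2}{6d}\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad x=\begin{pmatrix}r\\ r\\ 4r^2+1\end{pmatrix}.$$

Multiplying out confirms that $Ax=e_3/3$ and $x^T(CA^3-G)x=(C-9r^4)/(27d)$. Theorem 1 is the case $r=1$.

## 6 AI disclosure

An AI system found the argument and wrote this note, which has not been refereed. None of the proofs depends on a cited result. The account of the record [3] is taken from [2].

## References

[1] R. Sun, Z.-Q. Luo, and Y. Ye. *On the Efficiency of Random Permutation for ADMM and Coordinate Descent*. Mathematics of Operations Research 45(1), 233–271, 2020. arXiv:1503.06387.

[2] D. D. Goyal. *An unbounded obstruction to projection AM–GM in Loewner order*. Manuscript, 29 October 2026; revised 1 November 2026.

[3] The Omega Institute. Problem dossier on the Sun–Luo–Ye projection-matrix AM–GM conjecture, issue #15647, repository `the-omega-institute/trureturing`, October 2026. Cited as reported in [2].

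[4] Z. Liu. *A Graph-Theoretic Approach to Matrix AM–GM: Counterexamples and Sharp Exponential Bounds*. arXiv:2611.07649, 2026.

[5] B. Recht and C. Ré. *Toward a Noncommutative Arithmetic–Geometric Mean Inequality: Conjectures, Case-Studies, and Consequences*. COLT, PMLR 23, 11.1–11.24, 2012.

[6] T. Zhang. *A note on the matrix arithmetic-geometric mean inequality*. arXiv:1411.5058v3, 2018.

[7] Z. Lai and L.-H. Lim. *Recht–Ré Noncommutative Arithmetic–Geometric Mean Conjecture is False*. ICML, PMLR 119, 5608–5617, 2020. arXiv:2006.01510.

[8] X. Li and R. Sun. *Tight Complexity of Randomly Permuted Coordinate Descent*. arXiv:2612.09654, 2026.
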